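\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\Tr}{Tr}

\title{Stability of the Fisher Information Rate via Homogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The Fisher Information Rate (FIR) measures how rapidly the score of a noisy
distribution varies. Gu, Mardani, Lee, Zou and Lerman proved that it is
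locally stable under nonlinear encoding of a curved data manifold, by
comparing posterior distributions in relative entropy. We give a shorter
proof by calculus. Apart from explicit terms, FIR is the integral of a
function of three Gaussian convolutions, and that function is homogeneous of
degree one. Its gradient is therefore bounded on the relevant cone, and
stability follows from the mean value theorem. We recover the nonlinear
stability theorem in full, together with its linear counterpart and the
combined data-versus-latent bound. The constants are explicit and do not grow
with the data, latent, or intrinsic dimension.
\end{abstract}

\section{Introduction}\label{sec:intro}

Latent diffusion models learn to denoise the output of an encoder
\cite{rombach}, and some encoders make this task much harder than others
\cite{skorokhodov}. Gu et al.~\cite{gu} study this \emph{diffusability}
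problem through the Fisher Information Rate (FIR). Their main theorem
\cite[Theorem~B.8]{gu} bounds the change in FIR when an encoder is replaced by
its tangent-affine approximation on a small patch of the data manifold. It is
accompanied by a theorem for linear encoders \cite[Theorem~3.3]{gu} and a
direct comparison of data and latent FIRs \cite[Corollary~B.11]{gu}.

All three results depend on one perturbation estimate. The obstacle to proving
it is that the Hessian of a log-density contains divisions by the density,
which is arbitrarily small in the tails. The proof in \cite{gu}, the only
earlier one we know, bounds the relative entropy of two joint Gaussian
channels and splits it by the chain rule. It then applies Pinsker's inequality
to both the marginals and the posteriors, derives a mean-square bound for
posterior covariances, and ends with the Cauchy--Schwarz inequality and a
change of density (see Appendix~\ref{app:related} for related estimates).

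We observe that the divisions are harmless. Written in terms of
\emph{unnormalized} posterior moments, the integrand of FIR is homogeneous of
degree one, so its gradient does not depend on how small the density is. The
moments themselves are linear in the clean law and are easy to compare. No
comparison of posteriors is needed.

The paper contributes the following:
\begin{enumerate}[leftmargin=*,nosep]
\item \textbf{Perturbation Bound:} The mean value theorem and the triangle
inequality replace the steps listed above (Lemma~\ref{lem:lip}).
\item \textbf{Lower Bound:} One scalar variance estimate replaces both the
matrix information inequality and the separate normal-direction argument used
in \cite{gu} to bound FIR from below (Lemma~\ref{lem:lower}).
\item \textbf{Dimension-Free Constants:} The three stability results follow at
full strength (\S\ref{sec:theorems}). The perturbation constant obtained in
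\cite{gu} grows linearly with the ambient dimension, whereas ours is
independent of it.
\end{enumerate}

\section{Background}\label{sec:background}

\textbf{Fisher Information Rate.}
Let $\mu$ be a compactly supported probability measure on $\R^k$, let
$\gamma_\tau=\mathcal N(0,\tau I_k)$, and let $p_\tau$ be the density of
$\mu_\tau=\mu*\gamma_\tau$. The FIR of $\mu_\tau$ is
\begin{equation}\label{eq:FIR}
\cR(\mu_\tau)=\int_{\R^k}p_\tau\,\|\nabla^2\log p_\tau\|_F^2\,dy .
\end{equation}
Classically, this equals $-\frac{d}{d\tau}\int\|\nabla p_\tau\|^2/p_\tau\,dy$,
the rate of decay of Fisher information with $\mu$ held fixed
\cite{bakry,villani}. The stability proofs, here and in \cite{gu}, use only
the form \eqref{eq:FIR}.

\medskip\noindent\textbf{Reduction to Unit Noise.}
Throughout, $G$ is a standard Gaussian vector independent of all other
variables, and $\varphi$ is its density. For a bounded random vector $V$,
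write $\sR(V)$ for the FIR of the law of $V+G$. A change of variables in
\eqref{eq:FIR} shows that $\sR$ is orthogonally invariant and that
\begin{equation}\label{eq:scale}
\tau^2\cR(\mu_\tau)=\sR\bigl((X-c)/\sqrt\tau\bigr)
\qquad\text{for }X\sim\mu,\ c\in\R^k .
\end{equation}

\noindent\textbf{Positive Reach.}
The reach $\rho_\cM$ of an embedded $C^2$ manifold $\cM\subset\R^D$ is the
supremum of the $t$ such that each point at distance less than $t$ from $\cM$
has exactly one nearest point in $\cM$. Suppose $\rho_\cM>0$, and let $P_T$ be
the orthogonal projection onto $T=T_{x_0}\cM$. Federer's inequality
\cite[Theorem~4.18]{federer} states that
\begin{equation}\label{eq:federer}
\|(I-P_T)(x-x_0)\|\le\frac{\|x-x_0\|^2}{2\rho_\cM}
\qquad\text{for all }x\in\cM .
\end{equation}
As in \cite{gu}, it serves only to express displacements in terms of
curvature.

\section{Analysis of FIR Stability via Homogeneity}\label{sec:analysis}

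Set $h(v)=(1,v,vv^\top)$. For a bounded random vector $V$ in $\R^k$, define
the \emph{unnormalized moments}
\[
u_V(y)=\bigl(p(y),q(y),S(y)\bigr):=\Ex\bigl[h(V)\,\varphi(y-V)\bigr].
\]
Here $p$ is the density of $V+G$, and
\begin{equation}\label{eq:ratios}
\beta:=q/p,\qquad \Sigma:=S/p-\beta\beta^\top
\end{equation}
are the mean and covariance of $V$ given $V+G=y$. Differentiating
$\log p(y)=\log\varphi(y)+\log\Ex\,e^{y\cdot V-\|V\|^2/2}$ twice gives the
well-known formula \cite{hatsell,dytso}
\begin{equation}\label{eq:hessian}
\nabla^2\log p=\Sigma-I_k .
\end{equation}
Its squared norm is $k-2\Tr S/p+2\|\beta\|^2+\|\Sigma\|_F^2$. Multiplying by
$p$ and integrating, we obtain
\begin{equation}\label{eq:decomp}
\sR(V)=\underbrace{k-2\,\Ex\|V\|^2}_{\text{Explicit Part}}
+\underbrace{\int_{\R^k}\Phi\bigl(u_V(y)\bigr)\,dy}_{\text{Homogeneous Part}},
\qquad
\Phi(p,q,S):=p\bigl(\|\Sigma\|_F^2+2\|\beta\|^2\bigr).
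\end{equation}
Through \eqref{eq:ratios}, we regard $\Phi$ as a smooth function of a number
$p>0$, a vector $q$, and a symmetric matrix $S$. It satisfies
$\Phi(tu)=t\Phi(u)$ for $t>0$.

In \S\ref{sec:lemmas} we state the two analytic estimates, and in
\S\ref{sec:theorems} their consequences for encoders. Complete proofs are in
Appendix~\ref{app:proofs}.

\subsection{Fisher Information Rate of Bounded Signals}\label{sec:lemmas}

By homogeneity, $\nabla\Phi$ depends only on the ratios $q/p$ and $S/p$. These
are bounded uniformly in $y$ when $V$ is bounded, which leads to the first
estimate.

\begin{lemma}[Lipschitz continuity of FIR]\label{lem:lip}
Let $L\ge1$, and let $U,V$ be jointly distributed random vectors in $\R^k$
with $\|U\|,\|V\|\le L$. Then
\[
|\sR(U)-\sR(V)|\le 80L^4\,\Ex\|U-V\| .
\]
\end{lemma}

The second estimate converts absolute errors into relative ones.

\begin{lemma}[Lower bound on flat supports]\label{lem:lower}
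If $\|V\|\le\ell$ and $V$ takes values in an $m$-dimensional linear subspace
of $\R^k$, then
\[
\sR(V)\ge k-m+\frac{m}{(1+\ell^2)^2}
\ge\max\Bigl\{k-m,\ \frac{k}{(1+\ell^2)^2}\Bigr\}.
\]
\end{lemma}

\subsection{Stability Theorems for Linear and Nonlinear Encoders}
\label{sec:theorems}

We start with flat data and a linear encoder, and then allow both to bend.

\begin{assumption}[\textbf{Flat Data and Linear Encoder}]\label{ass:flat}
Let $1\le m\le d\le D$, and let $O_X:\R^m\to\R^D$ and $O_Z:\R^m\to\R^d$ be
linear isometries. Let $A\in\R^{m\times m}$ satisfy
$\|A^\top A-I_m\|_\op\le\delta<1$. For a random vector $\xi$ in $\R^m$ with
$\|\xi\|\le r_0$, the data law $\mu$ is the law of $O_X\xi$, and the latent
law $\mu_Z$ is the law of $O_ZA\xi$.
\end{assumption}

\begin{theorem}[\textbf{Linear Stability}]\label{thm:linear}
Under Assumption~\ref{ass:flat}, the following hold for every $\tau>0$ with
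$\tau\ge r_0^2$.
\begin{itemize}[leftmargin=*]
\item If $m=d=D$, then
$\displaystyle
\Bigl|1-\frac{\cR(\mu_\tau)}{\cR(\mu_{Z,\tau})}\Bigr|
\le\frac{2880\,\delta}{m}$.
\item If $m<d\le D$, then
$\displaystyle
\Bigl|1-\frac{d-m}{D-m}\cdot\frac{\cR(\mu_\tau)}{\cR(\mu_{Z,\tau})}\Bigr|
\le\frac{D-d+320\,\delta}{D-m}$.
\end{itemize}
\end{theorem}

The corresponding bounds in \cite[Theorem~3.3]{gu} are $C_m\delta$ and
$C_m\bigl(\frac{D-d}{D-m}+(d-m)\delta\bigr)$. Both follow, with $C_m=2880$ for
every $m$.

\paragraph{Curved data and nonlinear encoders.}
The main theorem concerns a patch of the manifold whose radius is proportional
to the noise length $\sqrt\tau$.

\begin{assumption}[\textbf{Local Data and Smooth Encoder}]\label{ass:local}
Let $\cM\subset\R^D$ be an embedded $m$-dimensional $C^2$ manifold with reach
$\rho_\cM>0$. Fix $x_0\in\cM$ and $r,\tau>0$, and let $\lambda$ be any
probability measure supported on $\{x\in\cM:\|x-x_0\|\le r\sqrt\tau\}$. Let
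$\mathcal U$ be the union of the segments $[x_0,x]$ over
$x\in\operatorname{supp}\lambda$, and let $E:\R^D\to\R^d$ be $C^2$ near
$\mathcal U$. Put $T=T_{x_0}\cM$ and $A=DE(x_0)|_T$, and suppose that
\[
\delta_{x_0}:=\|A^\top A-I_m\|_\op\le\delta_*<1 .
\]
\end{assumption}

Define the tangent-affine map, its residual, and the two smoothed laws by
\begin{gather*}
F(x)=E(x_0)+AP_T(x-x_0),\qquad
\epsilon=\sup_{x\in\operatorname{supp}\lambda}\|E(x)-F(x)\|,\\
P=(E_\#\lambda)*\gamma_\tau,\qquad Q=(F_\#\lambda)*\gamma_\tau .
\end{gather*}
Given $a_0>0$, set
\begin{equation}\label{eq:constants}
\ell=r\sqrt{1+\delta_*},\qquad L=\max\{1,\ell+a_0\},\qquad C=80L^4,\qquad
b=\max\Bigl\{d-m,\frac{d}{(1+\ell^2)^2}\Bigr\}.
\end{equation}

\begin{theorem}[\textbf{Local Nonlinear Stability}]\label{thm:main}
Under Assumption~\ref{ass:local}, if $\epsilon\le a_0\sqrt\tau$, then
\begin{equation}\label{eq:main}
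\tau^2|\cR(P)-\cR(Q)|\le C\frac{\epsilon}{\sqrt\tau},
\qquad
\Bigl|1-\frac{\cR(P)}{\cR(Q)}\Bigr|\le\frac Cb\,\frac{\epsilon}{\sqrt\tau}.
\end{equation}
Independently of the condition on $\epsilon$, if $\|DE(x_0)\|_\op\le J$ and
the bilinear map $D^2E$ has norm at most $H$ throughout $\mathcal U$, then
\begin{equation}\label{eq:residual}
\frac{\epsilon}{\sqrt\tau}\le
\eta:=\frac{r^2\sqrt\tau}{2}\Bigl(H+\frac{J}{\rho_\cM}\Bigr).
\end{equation}
In particular, $\eta\le a_0$ implies $|1-\cR(P)/\cR(Q)|\le C\eta/b$.
\end{theorem}

This is \cite[Theorem~B.8]{gu} with the same $b$. There the constant $C$
depends on $d,r,\delta_*,a_0$; here it depends only on the last three.

\paragraph{Comparison of data and latent spaces.}
The same estimates compare the latent law $P$ with the smoothed data law
$\lambda_\tau=\lambda*\gamma_\tau$ on $\R^D$.

\begin{corollary}[\textbf{Combined Bound}]\label{cor:combined}
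Under Assumption~\ref{ass:local}, let $J,H,\eta$ be as in
Theorem~\ref{thm:main}, and suppose $\eta\le a_0$. Then
\[
\Bigl|\tau^2\bigl[\cR(\lambda_\tau)-\cR(P)\bigr]-(D-d)\Bigr|
\le C\Bigl(r\delta_{x_0}+\frac{r^2\sqrt\tau}{2}\,H
+\frac{r^2\sqrt\tau}{2}\,\frac{1+J}{\rho_\cM}\Bigr).
\]
\end{corollary}

Since FIR is translation invariant, this gives \cite[Corollary~B.11]{gu} with
$C_A=Cr$ and $C_E=C_M=C/2$, where our $a_0$ is called $a_Z$. The additional
smallness condition on $r^2\sqrt\tau/\rho_\cM$ imposed there is not required.

\medskip\noindent\textbf{Interpretation of the Constants.}
The three error terms are the tangential, encoder-curvature, and
manifold-curvature penalties identified in \cite{gu}. The dimension enters
\eqref{eq:decomp} as an additive constant, which is separated before anything
is estimated. This is why it contributes the shift $D-d$ and multiplies none
of the penalties.

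\section{Conclusions}\label{sec:conclusions}

We reduced the stability of FIR to a gradient bound for one homogeneous
function. This recovers the three FIR stability results of \cite{gu} without
information inequalities, and with constants that do not grow with any
dimension. Like the original results, ours concern data localized at the noise
scale, and the constants grow with the localization radius $r$. We have not
tried to optimize the numerical factors.

\appendix
\section*{Appendix}
Appendix~\ref{app:related} discusses earlier work and the origin of each
ingredient. Appendix~\ref{app:proofs} proves the statements of
\S\ref{sec:analysis}. The main theorem needs only
Appendices~\ref{app:lip}, \ref{app:lower} and~\ref{app:main}.

\section{Related Works}\label{app:related}

The stability statements are due to Gu et al.~\cite{gu}, as is the plan of
deriving them from a perturbation bound and a lower bound. We also keep their
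rescaling and their geometric reductions: the splitting of normal directions,
the polar decomposition, the Taylor estimate combined with reach, and the
three-term comparison in the corollary. These short steps are proved again
below. The change lies in the proofs of Lemmas~\ref{lem:lip}
and~\ref{lem:lower}, which take the place of their Lemmas~B.9 and~B.10.

Similar continuity properties are known for lower-order functionals of the
Gaussian channel. Wu and Verd\'u~\cite{wu} showed that the minimum mean
squared error is Lipschitz in the quadratic Wasserstein distance for bounded
inputs. Polyanskiy and Wu~\cite{polyanskiy} proved Wasserstein bounds for
entropy. After minimizing over couplings, Lemma~\ref{lem:lip} is a statement
of this kind for FIR in the $1$-Wasserstein distance. For a fixed observation,
Sprungk~\cite{sprungk} proved local Lipschitz bounds for the posterior itself,
with constants that involve the reciprocal of the normalizing constant. In FIR
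that reciprocal is cancelled by the weight $p$, and homogeneity expresses this
cancellation.

Our tools are classical. Leaving conditional expectations unnormalized to make
them linear is a standard device in filtering \cite{zakai}. The function
$\Phi$ is a perspective function in the sense of \cite[\S3.2.6]{boyd},
although we use no convexity of $\Phi$. Formula \eqref{eq:hessian} is the
Hatsell--Nolte, or second-order Tweedie, identity \cite{hatsell,dytso}, which
\cite{gu} also uses. The comparison with a linear estimator in
Lemma~\ref{lem:lower} is the usual upper bound on the minimum mean squared
error; see \cite{guo}.

\section{Derivations and Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:lip} (Lipschitz Continuity)}
\label{app:lip}

We use the norm $\|(p,q,S)\|_L=|p|+\|q\|/L+\|S\|_F/L^2$.

\medskip\noindent\textbf{Step 1: $\Phi$ is Lipschitz on a cone.}
For every $y$, both $u_U(y)$ and $u_V(y)$ lie in the convex cone
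\[
\Gamma=\{(p,q,S):\ p>0,\ \|q\|\le Lp,\ S=S^\top,\ \|S\|_F\le L^2p\}.
\]
The partial derivatives of $\Phi$ are
\[
\partial_p\Phi=2\beta^\top\Sigma\beta-\|\Sigma\|_F^2-2\|\beta\|^2,\qquad
\nabla_q\Phi=4\beta-4\Sigma\beta,\qquad
\nabla_S\Phi=2\Sigma .
\]
On $\Gamma$ we have $\|\beta\|\le L$ and $\|\Sigma\|_F\le2L^2$, so their norms
are at most $10L^4$, $12L^3$ and $4L^2$. By the mean value theorem, $\Phi$ is
$12L^4$-Lipschitz on $\Gamma$ with respect to $\|\cdot\|_L$.

\medskip\noindent\textbf{Step 2: The moments are close in $L^1$.}
For $\|v\|,\|w\|\le L$ we have $\|h(w)\|_L\le3$ and
$\|h(v)-h(w)\|_L\le3\|v-w\|$. Integrating $\nabla\varphi$ along a segment
gives
\[
\int|\varphi(y-v)-\varphi(y-w)|\,dy\le\Ex|(v-w)\cdot G|\le\|v-w\| .
\]
Hence $\int\|h(v)\varphi(y-v)-h(w)\varphi(y-w)\|_L\,dy\le6\|v-w\|$ by the
triangle inequality. Averaging over $(v,w)=(U,V)$ yields
$\int\|u_U-u_V\|_L\,dy\le6\,\Ex\|U-V\|$.

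\medskip
Since $\bigl|\|U\|^2-\|V\|^2\bigr|\le2L\|U-V\|$, the two steps and
\eqref{eq:decomp} give
\[
|\sR(U)-\sR(V)|\le(4L+72L^4)\,\Ex\|U-V\|\le80L^4\,\Ex\|U-V\| .
\]
This proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:lower} (Lower Bound)}\label{app:lower}

Choose orthonormal coordinates in which $V_i=0$ for $i>m$. Put $Y=V+G$,
$s_i=\Ex V_i^2$ and $\theta_i=s_i/(1+s_i)$. Because the conditional mean
minimizes squared error,
\[
\Ex\,\Sigma_{ii}(Y)\le\Ex(V_i-\theta_iY_i)^2
=(1-\theta_i)^2s_i+\theta_i^2=1-\frac1{1+s_i}.
\]
Keeping only the diagonal entries in \eqref{eq:hessian} and applying Jensen's
inequality, we find
\[
\sR(V)\ge\sum_{i=1}^k\bigl(1-\Ex\,\Sigma_{ii}(Y)\bigr)^2
\ge\sum_{i=1}^k\frac1{(1+s_i)^2}.
\]
The claim follows, since $s_i\le\ell^2$ for $i\le m$ and $s_i=0$ for $i>m$.
\qed

\subsection{Proof of Theorem~\ref{thm:linear} (Linear Stability)}
\label{app:linear}

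\textbf{Near-isometric embeddings.}
Let $\zeta$ be a bounded random vector in $\R^m$ and $O:\R^m\to\R^n$ a linear
isometry. After a rotation, $O\zeta=(\zeta,0)$. The matrix \eqref{eq:hessian}
for $(\zeta,0)$ is block diagonal, with the matrix for $\zeta$ as one block
and $-I_{n-m}$ as the other. Thus
\begin{equation}\label{eq:normal}
\sR(O\zeta)=\sR(\zeta)+n-m .
\end{equation}
Now let $B:\R^m\to\R^n$ satisfy $\|B^\top B-I_m\|_\op\le\delta<1$. Its
singular values obey $|\sigma-1|\le|\sigma^2-1|\le\delta$, so the isometry
$O=B(B^\top B)^{-1/2}$ has $\|B-O\|_\op\le\delta$. If $L\ge1$ bounds both
$\|\zeta\|$ and $\|B\zeta\|$, then Lemma~\ref{lem:lip}, applied to $B\zeta$
and $O\zeta$, gives
\begin{equation}\label{eq:flat}
|\sR(B\zeta)-\sR(\zeta)-(n-m)|\le80L^4\delta\,\Ex\|\zeta\| .
\end{equation}

For the theorem, take $\zeta=\xi/\sqrt\tau$ and $B=O_ZA$, so that
$\|\zeta\|\le1$ and $\|B\zeta\|\le\sqrt2$. By \eqref{eq:scale},
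\[
R_X:=\tau^2\cR(\mu_\tau)=\sR(O_X\zeta),\qquad
R_Z:=\tau^2\cR(\mu_{Z,\tau})=\sR(B\zeta).
\]
Equations \eqref{eq:normal} and \eqref{eq:flat}, with $L=\sqrt2$, show that
$R_X=R_Z+D-d+e$ for some $|e|\le320\delta$.

\paragraph{Case $m=d=D$.}
Lemma~\ref{lem:lower} gives $R_Z\ge m/9$, so
$|1-R_X/R_Z|=|e|/R_Z\le2880\delta/m$.

\paragraph{Case $m<d\le D$.}
Lemma~\ref{lem:lower} gives $t:=(d-m)/R_Z\in(0,1]$, so
\[
\Bigl|1-\frac{d-m}{D-m}\cdot\frac{R_X}{R_Z}\Bigr|
=\frac{|(1-t)(D-d)-te|}{D-m}\le\frac{D-d+320\delta}{D-m},
\]
as required. \qed

\subsection{Proof of Theorem~\ref{thm:main} (Local Nonlinear Stability)}
\label{app:main}

Take the constants from \eqref{eq:constants}, let $X\sim\lambda$, and set
\begin{equation}\label{eq:UV}
U=\frac{E(X)-E(x_0)}{\sqrt\tau},\qquad
V=\frac{F(X)-E(x_0)}{\sqrt\tau}.
\end{equation}
By \eqref{eq:scale}, $\sR(U)=\tau^2\cR(P)$ and $\sR(V)=\tau^2\cR(Q)$. Since
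$\|A\|_\op^2\le1+\delta_*$, we have $\|V\|\le\ell$. Also
$\|U-V\|\le\epsilon/\sqrt\tau\le a_0$, so both vectors are bounded by $L$.
Lemma~\ref{lem:lip} gives the first inequality in \eqref{eq:main}. The vector
$V$ lies in the range of $A$, which has dimension $m$, so
Lemma~\ref{lem:lower} gives $\sR(V)\ge b$. Dividing yields the second
inequality.

For \eqref{eq:residual}, let $x\in\operatorname{supp}\lambda$ and $w=x-x_0$.
Then
\[
E(x)-F(x)=\bigl[E(x)-E(x_0)-DE(x_0)w\bigr]+DE(x_0)(I-P_T)w .
\]
Taylor's theorem bounds the norm of the bracket by $H\|w\|^2/2$, and
\eqref{eq:federer} bounds that of the last term by $J\|w\|^2/(2\rho_\cM)$. As
$\|w\|^2\le r^2\tau$, this proves \eqref{eq:residual}. The final assertion
follows by substituting \eqref{eq:residual} into \eqref{eq:main}. \qed

\subsection{Proof of Corollary~\ref{cor:combined} (Combined Bound)}
\label{app:combined}

Keep $U,V$ from \eqref{eq:UV}. Let $W=(X-x_0)/\sqrt\tau$, and let
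$\zeta\in\R^m$ be the coordinates of $P_TW$ in an orthonormal basis of $T$.
In this basis $V=A\zeta$. Moreover $\|\zeta\|\le\|W\|\le r\le L$. We have
\begin{align*}
|\sR(W)-\sR(P_TW)|&\le\frac{Cr^2\sqrt\tau}{2\rho_\cM}
&&\text{by Lemma~\ref{lem:lip} and \eqref{eq:federer}},\\
|\sR(P_TW)-\sR(V)-(D-d)|&\le Cr\delta_{x_0}
&&\text{by \eqref{eq:normal} and \eqref{eq:flat}},\\
|\sR(V)-\sR(U)|&\le C\eta
&&\text{by Theorem~\ref{thm:main}}.
\end{align*}
Since $\sR(W)=\tau^2\cR(\lambda_\tau)$ and $\sR(U)=\tau^2\cR(P)$, adding the
three bounds proves the corollary. \qed

\end{document}
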